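# Tree-Layered Randomized Quantization: A Polynomial-Time Gaussian Quantizer That Is Asymptotically Optimal for Every Source and Every Input Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered randomized quantization turns the rounding error of a model update into exact Gaussian noise, so that one operation provides both compression and privacy. It treats the $d$ coordinates separately, which can raise the rate by a factor polynomial in $d$. We construct a quantizer that has exact Gaussian error, runs in polynomial time, and uses no knowledge of the input's structure. For every bounded source $X$, its entropy is at most $(1+o(1))I(X;X+Z)+O(\ln^2 d)$, where $Z$ is the noise. On every compact set $K$, it uses $O(d^5)W(K)^{1+o(1)}$ levels in expectation, where $W$ is the Wills functional. It splits $K$ with probability at most a constant times the Gaussian width of $K$. The first two bounds are optimal to first order and the third up to a constant, even against quantizers that are designed for $X$ or $K$ and have unlimited time. As a result, private distributed training can be run with an uplink cost equal, to first order, to the information revealed by its noisy updates. The quantizer also gives polynomial-time consistent hashing and padded partitions of Euclidean space with optimal-order parameters.

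**Index Terms:** Distributed learning, quantization, privacy, multishift coupling, Wills functional.

## I. Introduction

In private distributed learning, clients clip their model updates, and Gaussian noise is added before a new model is released. Yan, Li, Lan, Wu and Song [1] showed that the quantizer can supply this noise. Their Gaussian layered randomized quantizer (Gau-LRQ) applies Wilson's multishift coupler [2] to each coordinate.

One would like such a quantizer to have three properties. i) *Exactness*: the error is Gaussian for every input, so existing privacy and convergence guarantees apply. ii) *Universal optimality*: the quantizer is as economical as possible whatever structure the updates have. They may be sparse, low-rank or close to earlier updates, and a client rarely knows which. iii) *Speed*: the running time is polynomial in the model dimension $d$.

Gau-LRQ is exact and fast, but far from optimal. When the clipping radius equals the noise level, a noisy update carries at most half a nat, yet the index of Gau-LRQ can have entropy $\Omega(\sqrt d)$. Poisson constructions [9] have nearly optimal entropy, but in general they search exponentially many candidates. This leads to the question: ***Can a single polynomial-time quantizer produce exact Gaussian noise at the optimal rate for every kind of input?***

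**The main contribution of this paper is such a quantizer.** The Tree-Layered Randomized Quantizer (Tree-LRQ) merges short weighted lists of candidates along a binary tree of coordinates. Its analysis rests on an inequality that removes the layers of the tree one at a time, for a whole input set at once. Each layer costs only a random multiplier of mean one and variance $O(1/\ln^2 d)$. Only $O(\ln d)$ layers lie above any coordinate, so their total effect vanishes.

**The second contribution determines the first-order uplink cost of training with Gaussian-perturbed updates.** For every data distribution and noise schedule, this cost is the mutual information between the clients' private variables and their noisy updates. The clients need not know the distribution.

**Finally, we close a gap in geometric hashing.** Consider a random partition of $\mathbb R^d$ into cells of diameter at most $\Delta$, and a set of diameter $\Delta/\Gamma$. The best polynomial-time bound we know on the expected number of cells that the set meets is $\mathrm{poly}(d)e^{O(d/\Gamma^{2/3})}$ [15]. We obtain $\mathrm{poly}(d)e^{O(d/\Gamma)}$, which was previously reached in exponential time [14].

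## II. Related Work

Wilson [2] measured a multishift coupler by the expected size of the image of a set. He treated the multivariate Gaussian coordinatewise, and noted that even small improvements matter when $d$ is large. Layered quantizers were developed in [1], [3], [4]. The universal dithered quantizers of [5], [6] serve all sources, with an excess rate bounded per coordinate. Exact vector versions use rejection sampling [7], while rotated dithering [8] gives approximately Gaussian error.

The Poisson functional representation [9] has entropy $I+O(\ln(I+2))$, where $I$ is the mutual information. Running it on short blocks makes it fast, but each block then adds an overhead. Table I summarizes the comparison.

**Table I. Quantizers with exact standard Gaussian error**

| Method | Time | Entropy | $\ln\mathbb E[\text{levels}]$ on the unit ball |
|---|---|---|---|
| Gau-LRQ [1], [2] | linear | can be $\Omega(\sqrt d)$ with $I\le\frac12$ | $\Omega(d^{2/3})$ |
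| Poisson representation [9] | exponential in general | $I+O(\ln(I+2))$ | not studied in [9] |
| Tree-LRQ | polynomial | $(1+o(1))I+O(\ln^2d)$ | $(1+o(1))\sqrt d$ |
| Lower bound | any | $I$ | $(1-o(1))\sqrt d$ |

Noise-resistant rounding [12] and replicable estimation [13] concern the probability of separating two points. That is the two-point case of our stability bound. Pairwise estimates do not give optimal bounds for a ball, for the number of levels, or for the entropy.

Several ingredients come from earlier work. Soft weights on Poisson points appear in [10], trees of weighted particles in [11], and the squared-sine window in [12]. The Wills functional is linked to Gaussian processes and coding in [17], [18]. Our lower bound on levels is the Gaussian form of the zero-error simulation bound in [19].

## III. Preliminaries

Throughout, $d\ge2$ and $Z\sim\mathcal N(0,I_d)$. The standard Gaussian densities on $\mathbb R$ and $\mathbb R^d$ are $\varphi$ and $\varphi_d$. The letters $c,C$ denote positive absolute constants that may change from line to line. Information is in nats unless bits are specified.

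### A. Distributed Local SGD and the Gaussian Mechanism

In each round $k=1,\dots,T$, the server selects a set $\mathcal B_k$ of $B$ clients, independently of the data. Client $i\in\mathcal B_k$ runs local SGD from the current model and clips its update to a vector $X_{k,i}$ of bounded norm. In *Gau-SGD*, the server receives
$$Y_{k,i}=X_{k,i}+\sigma_kZ_{k,i}$$
with independent standard Gaussian $Z_{k,i}$, and adds the average of these vectors to the model. The schedule $(\sigma_k)$ is arbitrary, so it includes the dynamic schedule of [1]. Outside Section V we rescale to $\sigma=1$.

### B. Gaussian Quantizers

**Definition 1.** A *Gaussian quantizer* uses a shared random seed $\omega$ to map each $x\in\mathbb R^d$ to an index $A(x)$ in a countable set. The index and the seed determine a reconstruction $F(x)$, and $F(x)\sim\mathcal N(x,I_d)$ for every fixed $x$. The number of *levels* on a set $K$ is $N(K)=|\{A(x):x\in K\}|$.

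Gau-LRQ is a Gaussian quantizer [1], [2]. Independently in each coordinate, it uses a grid with a random step $q\ge2\sqrt{2\ln2}$ and an offset that is uniform given $q$.

### C. Lower Bounds

For a bounded nonempty set $K$, define the support function, the Gaussian width and the Wills functional by
$$s_K(z)=\sup_{x\in K}\langle x,z\rangle,\qquad w(K)=\mathbb E\,s_K(Z),\qquad W(K)=\int\sup_{x\in K}\varphi_d(y-x)\,dy .$$
Both $w$ and $W$ are invariant under rigid motions, and $W(K)=\mathbb E\exp\sup_{x\in K}(\langle x,Z\rangle-\|x\|^2/2)\ge1$.

We say that $K$ has *radius at most $r$* if it lies within distance $r$ of one of its points. In that case, Jensen's inequality and Gaussian concentration give
$$|\ln W(K)-w(K)|\le r^2/2. \tag{1}$$

**Lemma 1 (Lower Bounds).** For every Gaussian quantizer, every compact $K\neq\emptyset$ and every $X$ independent of the seed,
$$\mathbb EN(K)\ge W(K),\qquad H(A(X)\mid\omega)\ge I(X;X+Z),\qquad \Pr[N(K)>1]\ge c\min\{w(K),1\}.$$

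All proofs are in the Appendix.

## IV. Tree-Layered Randomized Quantization

### A. The Quantizer

Let $g_0(u)=\frac{2}{\ln d}\sin^2\!\big(\frac{\pi u}{\ln d}\big)$ on $[0,\ln d]$, and let $g_0=0$ elsewhere. Let $g$ be the convolution of $g_0$ with the exponential density of rate $3/4$. Set
$$M=2^{10}d^5,\qquad h(t)=\frac{g(\ln(M/t))}{t}.$$
Then $h$ is a nonincreasing probability density on $(0,\infty)$ that vanishes for $t\ge M$. We put $h(\infty)=0$.

Fix a binary tree of depth $\lceil\log_2d\rceil$ whose leaves are the $d$ coordinates.

**Definition 2 (Tree-LRQ).** The seed has three independent parts: a Haar orthogonal matrix $Q$, a seed for Gau-LRQ, and a family of *atoms* at each node.

- The atoms of leaf $j$ are the points $(y_j,\xi)$ of a unit-intensity Poisson process on $\mathbb R\times(0,\infty)$.
- At an internal node, each pair $(a',a'')$ of atoms of the two children has its own unit-rate Poisson process on $(0,\infty)$. Each point $\xi$ of that process gives an atom $(a',a'',\xi)$.

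All these processes are independent. We call $\xi$ the *label* of the atom. A root atom contains one atom from each leaf, so it has a *location* $y\in\mathbb R^d$.

At a point $x$, an atom $a$ with label $\xi$ has a *rate*, a *time* and a *weight*:
$$\rho_a(x)=\begin{cases}\varphi(y_j-x_j)&\text{at leaf }j,\\ m_{a'}(x)\,m_{a''}(x)&\text{at an internal node,}\end{cases}\qquad t_a(x)=\frac{\xi}{\rho_a(x)},\qquad m_a(x)=h(t_a(x)).$$
The atom is *live* at $x$ if $t_a(x)<M$.

To quantize $x$, compute the atoms that are live at $Qx$, from the leaves upward. The index is the name of the live root atom with the smallest time, with ties broken by name. The reconstruction is $Q^\top y$, where $y$ is the location of that atom. If no root atom is live, apply Gau-LRQ to $Qx$ and rotate back.

We model the seed as a table of independent random variables with random access. Running time counts table look-ups, real arithmetic operations and evaluations of elementary functions.

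**Lemma 2 (Noise and Running Time).** Tree-LRQ is a Gaussian quantizer. Its expected running time on $x$ is $O(d^{11}+d\ln^2(2+\|x\|))$.

### B. Performance

Let $G=\ln g$. Give each non-root node $v$ an independent multiplier $\Lambda_v=1+G'(U_v)$, where $U_v$ has density $g$. Let $\lambda_j$ be the product of the multipliers on the path from the root to leaf $j$, including the leaf. Appendix B shows that, for some $\eta=C/\sqrt{\ln d}$,
$$\lambda_j>0,\qquad \mathbb E\lambda_j=1,\qquad \mathbb E(\lambda_j-1)^2\le\eta^2,\qquad \mathbb E|\ln\lambda_j|\le\eta. \tag{2}$$
Define a perturbed Wills functional by
$$\widetilde W(K)=\int\exp\Big(\mathbb E_\lambda\sup_{x\in K}\sum_j\lambda_j\ln\varphi(y_j-x_j)\Big)dy .$$
For a pair $b=(a',a'')$ of atoms of the root's two children, write $\rho_b=m_{a'}m_{a''}$.

**Lemma 3 (Removing the Layers).** For every bounded $K\neq\emptyset$,
$$\mathbb E\sum_b\sup_{x\in K}\rho_b(x)\le\widetilde W(K).$$
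Hence the expected number of root atoms that are live somewhere on $K$ is at most $M\widetilde W(K)$.

It matters that the expectation over $\lambda$ lies inside the exponential. Cutting $h$ off at $M$ keeps the lists short, but it gives the multipliers heavy tails. Lemma 3 lets us work with the moments in (2) alone.

**Lemma 4 (Comparison).** Let $K$ have radius at most $r$, and let $\kappa=\sqrt{1+\eta^2}$.

(a) $\widetilde W(K)\le e^{\eta d/2}\,W(K)$.

(b) $\mathbb E_Q\widetilde W(QK)\le\exp(\kappa w(K)+\kappa^2r^2/2)$.

(c) If $\ln W(K)\le r^2/2$ and $\max\{\sqrt\eta,\,r/\sqrt d\}\le\theta\le1$, then $\mathbb E_Q\widetilde W(QK)\le e^{C\theta r^2}W(K)$.

**Theorem 1 (Performance of Tree-LRQ).** There is an absolute constant $C_0$ such that the following hold with $\gamma=C_0(\ln d)^{-1/18}$.

**Levels:** For every compact $K\neq\emptyset$,
$$\mathbb EN(K)\le Cd^5\,W(K)^{1+\gamma}.$$

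**Entropy:** For every bounded random vector $X$ independent of the seed,
$$H(A(X)\mid\omega)\le(1+C\sqrt\gamma)\,I(X;X+Z)+C\ln^2d .$$

**Stability:** For every compact $K\neq\emptyset$,
$$\Pr[N(K)>1]\le C\,w(K).$$

The quantizer depends on neither $K$ nor $X$, whereas Lemma 1 allows such dependence.

• **Levels.** This is Wilson's criterion. It gives the alphabet size needed to represent all inputs in $K$. For a clipping ball of radius $r=o(\sqrt d)$, equation (1) yields $\ln\mathbb EN(K)\le(1+o(1))r\sqrt d+O(\ln d)$.

• **Entropy.** The additive term is $O(\ln^2d)$ for the entire vector. The bound is therefore informative at rates far below one bit per coordinate. It also applies to conditional laws, so it covers side information held only by the server.

• **Stability.** On a set of small Gaussian width, the quantizer is constant with high probability. This covers every point of the set simultaneously, including points chosen after the seed is seen.

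## V. Tree-Layered Randomized Quantized Local SGD

Let $\Xi$ consist of all local datasets and the randomness of local SGD. Let $\mathcal B=(\mathcal B_k)_k$, and let $\mathbf Y$ be the list of all noisy updates. The law of $\Xi$ is arbitrary, and only the server needs to know it. We write indices as natural numbers and, as in [1], count uplink bits.

**Algorithm 1 (Tree-LRQ-SGD).** In round $k$, process the clients $i\in\mathcal B_k$ in order, each with a fresh seed.

1. The client computes $X_{k,i}$ and the index $a=A(X_{k,i}/\sigma_k)$.
2. The server forms the conditional law of $a$ given the current seed, $\mathcal B$ and the earlier noisy updates.
3. The server determines $a$ by asking questions of the form "is $a\ge n$?", following the Gilbert–Moore code [24] for that law. Each answer is one bit.
4. The server sets $Y_{k,i}=\sigma_kF(X_{k,i}/\sigma_k)$.

At the end of the round, the server adds the average of the $Y_{k,i}$ to the model.

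**Theorem 2 (Performance of Tree-LRQ-SGD).** Let $J=I(\Xi;\mathbf Y\mid\mathcal B)/\ln2$.

**Privacy:** Against observers who do not know the seeds, the released models have exactly the client-level differential privacy guarantees of Gau-SGD.

**Communication:** The expected total uplink is at most $(1+C\sqrt\gamma)J+CBT\ln^2d$ bits. Any protocol with data-independent shared randomness and a prefix-free uplink that reproduces the joint law of $(\Xi,\mathcal B,\mathbf Y)$ needs at least $J$ bits in expectation.

**Convergence:** The iterates have the same law as those of Gau-SGD.

If the client also knows the conditional law in step 2, it can send the whole codeword at once, and no questions are needed.

## VI. Discussion

### A. Coordinatewise Quantization

The next lemma supports the first row of Table I.

**Lemma 5 (Cost of Gau-LRQ).** Let $0<r\le\sqrt d$. On a ball $K$ of radius $r$, Gau-LRQ has $\ln\mathbb EN(K)\ge\lfloor(dr/4)^{2/3}\rfloor$. For $X$ uniform on $\{\pm r/\sqrt d\}^d$, it has $H(A(X)\mid\omega)\ge cr\sqrt d$, although $I(X;X+Z)\le r^2/2$.

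A rotation alone cannot remove the loss in levels, because the ball is rotation invariant.

### B. Partitions of Euclidean Space

**Theorem 3 (Consistent Hashing and Padding).** For every $\Delta>0$ there is a random partition of $\mathbb R^d$ with the following properties.

1. Every cell has diameter at most $\Delta$.
2. The cell of $x$ is found in expected time polynomial in $d$ and $\ln(2+\|x\|/\Delta)$.
3. For every $\Gamma\ge1$, each fixed set of diameter at most $\Delta/\Gamma$ meets at most $Cd^5e^{Cd/\Gamma}$ cells in expectation.
4. Each fixed ball of radius $c\Delta/d$ lies in a single cell with probability at least $1/2$.

Volume arguments show that the exponent $d/\Gamma$ and the radius $\Delta/d$ have the optimal order; see [16]. Property 3 holds in expectation, as in [15]. The exponential-time construction of [14] has a worst-case guarantee.

### C. Limitations

The results are asymptotic. The polynomial has high degree, $\gamma$ decays slowly, and we make no claim of practical speed. The time bound covers quantization but not the server's computation of conditional laws in Algorithm 1. The seed is an ideal random table. We claim no privacy against a server that holds the seeds.

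## VII. Conclusion

One polynomial-time quantizer with exact Gaussian error is asymptotically optimal for all bounded sources and all compact input sets. It makes the uplink cost of private training equal, to first order, to the information in the noisy updates. It also gives efficient Euclidean partitions with optimal-order parameters. Whether the factor $1+o(1)$ can be replaced by a polylogarithmic additive term remains open.

## Appendix

We use the following standard facts.

- **Concentration** [23]. If $f$ is $L$-Lipschitz, then $\mathbb Ee^{f(Z)}\le e^{\mathbb Ef(Z)+L^2/2}$.
- **Chevet's inequality** [23]. If $\mathsf G$ is a standard Gaussian matrix and $K$ lies in the ball of radius $r$ about $0$, then $\mathbb E\sup_{x\in K}\|D\mathsf Gx\|\le C(\|D\|_{\rm op}w(K)+r\|D\|_F)$ for every matrix $D$.
- **Transportation** [21]. Any law $\nu$ has a coupling $Z'\sim\nu$ with $Z$ such that $\mathbb E\|Z-Z'\|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I_d))$.
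- **Estimation error** [22]. For bounded $X$, the I-MMSE identity and the monotonicity of the MMSE give $\mathbb E\|X-\mathbb E[X\mid X+Z]\|^2\le2I(X;X+Z)$.
- **Data processing.** Applying one Markov kernel to a family of densities $p_x$ cannot increase $\int\sup_xp_x$, since a supremum of integrals is at most the integral of the supremum.

We also use the Campbell and Mecke formulas [25]. An atom is described by its location coordinates and one label for each node of its subtree. By Campbell's formula at each node, the expected sum over atoms of a nonnegative function of these variables is its Lebesgue integral.

### A. Proof of Lemma 1

The measure $E\mapsto\mathbb E|F(K)\cap E|$ dominates $\mathcal N(x,I_d)$ for every $x\in K$. Its total mass is therefore at least $W(K)$, and it is at most $\mathbb EN(K)$.

For the entropy, $H(A(X)\mid\omega)\ge I(X;A(X),\omega)\ge I(X;F(X))$.

For the last claim, translate so that $0\in K$. On the event $N(K)=1$, the common reconstruction has a subprobability law dominated by every $\mathcal N(x,I_d)$ with $x\in K$. Hence
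$$\Pr[N(K)=1]\le\int\inf_{x\in K}\varphi_d(y-x)\,dy\le\mathbb Ee^{-s_K(Z)}.$$
For $x\in K$ we have $w(K)\ge\mathbb E\max\{0,\langle x,Z\rangle\}$, so
$$\|x\|\le\sqrt{2\pi}\,w(K). \tag{3}$$
Thus $s_K(Z)$ is nonnegative with variance at most $2\pi w(K)^2$. By the Paley–Zygmund inequality, it is at least $w(K)/2$ with probability at least $c$. This gives $\mathbb E[1-e^{-s_K(Z)}]\ge c\min\{w(K),1\}$. ∎

### B. The Window, and Proof of Lemma 2

**The window.** The density $g$ is $C^1$ on $\mathbb R$ and positive exactly on $(0,\infty)$. It is log-concave, as a convolution of log-concave densities. From $g'=\frac34(g_0-g)$ we get $G'\ge-\frac34$. Since $h(Me^{-u})=e^ug(u)/M$, the function $h$ is nonincreasing.

The bound $g(u)\le\frac34\min\{1,e^{-3(u-\ln d)/4}\}$ gives
$$\int h=1,\qquad \int h^2=\frac1M\int g(u)^2e^u\,du\le\frac{2d}{M}. \tag{4}$$

Convolution does not increase Fisher information, and that of $g_0$ is $4\pi^2/\ln^2d$. Therefore
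$$\Lambda_v\ge\tfrac14,\qquad\mathbb E\Lambda_v=1,\qquad\operatorname{Var}\Lambda_v\le4\pi^2/\ln^2d.$$
The variances along a path sum to some $V\le C/\ln d$, so $\operatorname{Var}\lambda_j\le e^V-1$. For $u\ge\frac14$ we have $|\ln u-(u-1)|\le2(u-1)^2$, so $\mathbb E|\ln\lambda_j|\le\sqrt V+2V$. This proves (2).

**Exactness.** Condition on $Q$, and write $x$ for the rotated input. At leaf $j$, the map $(y,\xi)\mapsto(y,t)$ with $t=\xi/\varphi(y-x_j)$ sends Lebesgue measure to $\varphi(y-x_j)\,dy\,dt$. The times therefore form a unit-rate Poisson process, and the locations are independent $\mathcal N(x_j,1)$ marks.

Number the atoms of each leaf in order of time. Given the leaves, the processes attached to pairs remain independent unit-rate processes after this renumbering. Ties have probability zero. So the numbers of the selected leaf atoms, and the event that no root atom is live, are independent of the marks. The selected location is thus $\mathcal N(x,I_d)$. The fallback has the same law because its seed is independent. Rotating back proves exactness.

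**Running time.** Let $m(v)$ be the total weight at node $v$. Let $\rho(v)=1$ at a leaf, and $\rho(v)=m(v')m(v'')$ at a node with children $v',v''$. Given the lower nodes, the finite times at $v$ form a Poisson process of rate $\rho(v)$.

By (4) and independence of the subtrees, $\mathbb Em(v)=\mathbb E\rho(v)=1$. Each node therefore has $M$ live atoms in expectation, and each internal node inspects $M^2$ pairs in expectation. The internal nodes cost $O(dM^2)$ in total.

To list the live atoms of leaf $j$, use the cells $[n,n+1)\times[M\varphi(k+1),M\varphi(k))$ for integers $n$ and $k\ge0$. The cells with $k>\log_2(2+|n|)$ have total area $O(M)$, and the seed stores their points in one finite list. Any other cell can contain a live atom only if $|n-x_j|<k+2$. There are $O(\ln^2(2+|x_j|))$ such cells, with total area $O(M)$.

A leaf atom is named by its cell and its rank in that cell. An internal atom is named by its two children and the rank of its label. ∎

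The recursion also makes sense with nonnegative integrable functions $\psi_j$ in place of $\varphi(\cdot-x_j)$. In that case $\rho(v)=\int\psi_j$ at leaf $j$. Since $h$ is nonincreasing, *all rates and weights are nondecreasing in the functions $\psi_j$*. We use this to show that the fallback is rare.

**Lemma 6.** Fix an axis-parallel unit cube. With probability at least $1-9^{-d}$, at every point of the cube the root has a live atom and $\rho(\mathrm{root})\ge1/4$.

*Proof.* Divide the cube into $d^d$ cubes of side $1/d$. For one of them, let $\psi_j$ be the infimum of $\varphi(\cdot-x_j)$ over its $j$-th side. The infimum is attained at an endpoint, so $\int\psi_j\ge1-0.4/d$.

Run the recursion with these functions, and let $\delta=1/(4d)$. Given the lower nodes,
$$\mathbb Ee^{-s\,m(v)}\le\exp\Big(-s\rho(v)+\tfrac12s^2\rho(v)\textstyle\int h^2\Big)\qquad(s\ge0).$$
If $\rho(v)\ge1/4$, the Chernoff bound and (4) give
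$$\Pr[m(v)\le(1-\delta)\rho(v)]\le\exp\Big(-\frac{\delta^2\rho(v)}{2\int h^2}\Big)\le e^{-4d^2}.$$
If this event occurs at no node below $v$, then $\rho(v)\ge(1-0.4/d)^d(1-\delta)^{2d}\ge0.3$. A union bound over the nodes and small cubes gives failure probability at most $2d^{d+1}e^{-4d^2}\le9^{-d}$. Monotonicity transfers the conclusion to every point of the cube. ∎

### C. Proof of Lemma 3

**Step 1: a scalar inequality.** Let $\Phi$ be Lipschitz, and suppose that $f\ge0$ satisfies
$$\ln f(u)\le G(s)+G'(s)(u-s)+\Phi(G'(s))\qquad\text{for all }u\in\mathbb R,\ s>0. \tag{5}$$
We claim that, for $U$ with density $g$,
$$\int f\le\exp\mathbb E\,\Phi(G'(U)). \tag{6}$$
This is a one-dimensional form of the variational principle for moment measures [20]. We give a direct proof.

Replace $\ln f$ by the infimum over $s$ of the right side of (5). Then $f$ is log-concave, so it is positive and continuous in the interior of its support. Take a compact interval in that interior, of mass $z>0$. If there is none, (6) is trivial.

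Let $\Psi$ be the increasing $C^1$ map from $(0,\infty)$ onto the interior of this interval with $f(\Psi(s))\Psi'(s)=zg(s)$. Put $u=\Psi(s)$ in (5) and use $\ln\Psi'\le\Psi'-1$:
$$\ln z\le(\Psi'(s)-1)+G'(s)(\Psi(s)-s)+\Phi(G'(s)).$$
Multiply by $g(s)$ and integrate. The first two terms give the integral of the derivative of $g(s)(\Psi(s)-s)$, and this function vanishes at $0$ and at $\infty$. So $\ln z\le\mathbb E\Phi(G'(U))$. Letting the interval grow proves (6).

**Step 2: removing one node.** Assume first that $K$ is finite. Regard the rate $\rho_v(x)$ and weight $m_v(x)$ at each node as functions of the location and the labels. By Campbell's formula, the left side of Lemma 3 equals
$$\int\exp\max_{x\in K}\big[\ln m_{v'}(x)+\ln m_{v''}(x)\big]\,dy\prod_{v\ne\mathrm{root}}d\xi_v,$$
where $v',v''$ are the children of the root.

We integrate out the labels from the top down. At each stage, the integrand is $\exp\mathbb E\max_x$ of a sum of terms of the forms $\alpha_v\ln m_v(x)$ and $\lambda_j\ln\varphi(y_j-x_j)$. These terms belong to disjoint subtrees. The coefficient $\alpha_v$ is the product of the multipliers of the non-root strict ancestors of $v$, so it is positive with mean one.

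Choose a term $\alpha_v\ln m_v(x)$, and call the sum of the other terms $R(x)$. The label $\xi_v$ appears only in $m_v$. Fix all other integration variables.

Discard those $x$ for which $R(x)=-\infty$ or $\rho_v(x)=0$. These conditions do not depend on the multipliers. If no $x$ remains, the integrand is zero. Otherwise put $u=\ln(M/\xi_v)$ and $\ell(x)=\ln\rho_v(x)$. By concavity of $G$, for every $s>0$,
$$\ln m_v(x)+\ln\xi_v=\ell(x)+G(\ell(x)+u)\le(1+G'(s))\ell(x)+G(s)+G'(s)(u-s).$$
Since $\alpha_v>0$ and $\mathbb E\alpha_v=1$, condition (5) holds for
$$f(u)=\xi_v\exp\mathbb E\max_x[R(x)+\alpha_v\ln m_v(x)],\qquad \Phi(p)=\mathbb E\max_x[R(x)+\alpha_v(1+p)\ell(x)].$$
The function $\Phi$ is Lipschitz because $K$ is finite. As $|d\xi_v|=\xi_v|du|$, inequality (6) gives
$$\int\exp\mathbb E\max_x[R+\alpha_v\ln m_v]\,d\xi_v\le\exp\mathbb E\max_x[R+\alpha_v\Lambda_v\ln\rho_v].$$

At an internal node, $\ln\rho_v$ is the sum of the children's log-weights. At a leaf, it is $\ln\varphi(y_j-x_j)$. The integrand thus keeps its form. Once all labels are removed, the remaining integral is $\widetilde W(K)$.

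**Step 3: general sets.** Rates are continuous in $x$. Monotone convergence along finite subsets of a countable dense subset extends the bound to every bounded $K$. Finally, a root atom $(b,\xi)$ is live somewhere on $K$ exactly when $\xi<M\sup_K\rho_b$. This gives the second claim. ∎

### D. Proof of Lemma 4

**(a)** Let $\lambda_j'=\min\{\lambda_j,1\}$. Use $\mathbb E\lambda_j=1$ and Hölder's inequality in the form $\ln\int e^{\mathbb Ef_\lambda}\le\mathbb E\ln\int e^{f_\lambda}$. This gives
$$\ln\widetilde W(K)\le\mathbb E\ln\int\sup_{x\in K}(2\pi)^{-d/2}e^{-\frac12\sum_j\lambda'_j(y_j-x_j)^2}dy .$$
The function under the supremum is $\prod_j(\lambda_j')^{-1/2}$ times a Gaussian density with covariance at least $I_d$. By data processing, the integral is at most $W(K)\prod_j(\lambda'_j)^{-1/2}$. Now apply (2).

For the other two parts, translate so that $0\in K$ and $\|x\|\le r$ on $K$. Write $w=w(K)$, and let $\circ$ denote the coordinatewise product. Then
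$$\widetilde W(QK)=\mathbb E_Z\exp\mathbb E_\lambda\sup_{x\in K}\Big[\langle\lambda\circ Z,Qx\rangle-\tfrac12\sum_j\lambda_j(Qx)_j^2\Big]. \tag{7}$$

**(b)** Let $\zeta$ be a random vector independent of $(Z,Q)$, with $\mathbb E\zeta_j^2\le a^2$ for all $j$. We claim that
$$\mathbb E_{Z,Q}\exp\mathbb E_\zeta\,s_K(Q^\top(\zeta\circ Z))\le\mathbb Ee^{a\,s_K(Z)}\le e^{aw+a^2r^2/2}. \tag{8}$$

Fix $Z$, and note that $\mathbb E_\zeta\|\zeta\circ Z\|\le a\|Z\|$. Tilt the law of $\zeta$ by $\|\zeta\circ Z\|$, and let $n_\zeta$ be the unit vector in the direction of $\zeta\circ Z$. Since $s_K$ is nonnegative and positively homogeneous, the exponent is at most the tilted mean of $a\|Z\|s_K(Q^\top n_\zeta)$.

Move this mean outside the exponential by Jensen's inequality, and average over $Q$. Each $Q^\top n_\zeta$ is uniform on the sphere, and $\|Z\|$ times an independent uniform unit vector is standard Gaussian. This proves the first inequality in (8). The second is concentration.

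Dropping the quadratic term in (7) and taking $\zeta=\lambda$ proves (b).

**(c)** By (1), $w\le r^2$. Let $D=\operatorname{diag}\big(\sqrt{(1-\lambda_j)_+}\big)$, so that $\|D\|_{\rm op}\le1$ and $\mathbb E\|D\|_F\le\sqrt{\eta d}$. The exponent in (7) is at most $L_0+L_1+L_2$, where
$$L_0=\sup_{x\in K}\big[\langle Z,Qx\rangle-\tfrac12\|x\|^2\big],\quad L_1=\mathbb E_\lambda s_K\big(Q^\top((\lambda-1)\circ Z)\big),\quad L_2=\frac r2\,\mathbb E_\lambda\sup_{x\in K}\|DQx\|.$$
Apply Hölder's inequality over $(Z,Q)$ with exponents $1+\theta,\ p,\ p$, where $p=2(1+\theta)/\theta\le4/\theta$.

For $L_0$, we have $\mathbb Ee^{L_0}=W(K)$ and $\mathbb Ee^{2L_0}\le e^{2w+2r^2}$. Log-convexity of the moment generating function gives
$$\tfrac1{1+\theta}\ln\mathbb Ee^{(1+\theta)L_0}\le\ln W(K)+4\theta r^2 .$$

For $L_1$, inequality (8) with $\zeta=p(\lambda-1)$ gives
$$\tfrac1p\ln\mathbb Ee^{pL_1}\le\eta w+p\eta^2r^2/2\le3\theta r^2 .$$

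For $L_2$, we use the standard comparison with a Gaussian matrix. Write $\mathsf G=QP$ in polar form, with $P$ independent of $Q$. By symmetry, $\mathbb EP=\beta I_d$ for some $\beta>0$. We have $\mathbb E\operatorname{tr}P^2=d^2$ and $\mathbb E\operatorname{tr}P^4\le3d^3$, so Hölder's inequality gives $\beta\ge\sqrt{d/3}$.

As a function of the matrix, $L_2$ is convex, positively homogeneous and $(r^2/2)$-Lipschitz in Frobenius norm. Since $Q=\mathbb E[\mathsf G\mid Q]/\beta$, Jensen's inequality, Chevet's inequality and concentration give
$$\tfrac1p\ln\mathbb Ee^{pL_2(Q)}\le\tfrac1p\ln\mathbb Ee^{pL_2(\mathsf G)/\beta}\le Cr\Big(\frac w{\sqrt d}+r\sqrt\eta\Big)+\frac{Cpr^4}{d}\le C\theta r^2 .$$
Adding the three bounds proves (c). ∎

### E. Proof of Theorem 1: Levels

**Fallback levels.** Each unit lattice cube that meets $QK$ contributes at least $(2\pi e)^{-d/2}$ to the integral defining $W(QK)$. Hence
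$$\#\{\text{unit lattice cubes meeting }QK\}\le(2\pi e)^{d/2}W(K). \tag{9}$$
Gau-LRQ has at most $2^d$ levels on each cube. By Lemma 6 and $2\sqrt{2\pi e}<9$, the fallback contributes at most $W(K)$ levels in expectation.

It remains to count the live root atoms. Put $\ell=1+\ln W(K)$ and $n=\lfloor\eta^{-1/9}\rfloor$. If $n<2$, then $d$ is bounded by an absolute constant, and Lemmas 3 and 4(a) suffice. Assume $n\ge2$.

**Large sets.** If $\ell>d/n^8$, then $\eta d\le\ell/n$. Lemmas 3 and 4(a) bound the expected count by $Me^{\ell/n}W(K)$.

**Small sets.** Suppose that $\ell\le d/n^8$. We split $K$ by the classical ball-growing argument, with $W$ in the role of volume.

Let $\tau=4\sqrt\ell$, and let $E,E'\subset K$ be at distance at least $\tau$. Note that
$$\sqrt{\varphi_d(y-x)\varphi_d(y-x')}=\varphi_d\big(y-\tfrac{x+x'}2\big)e^{-\|x-x'\|^2/8}.$$
Bounding a minimum by a geometric mean therefore gives
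$$W(E)+W(E')-W(E\cup E')\le e^{-\tau^2/8}\,W\big(\tfrac12(K+K)\big)\le e^{-2\ell}W(K)^2\le\tfrac12. \tag{10}$$
The middle inequality is data processing: average two independent Gaussian observations and add $\mathcal N(0,I_d/2)$.

Let $K'$ be the part of $K$ not yet removed, and pick $x_0\in K'$. Let $E_i=\{x\in K':\|x-x_0\|\le i\tau\}$. Since $1\le W(E_i)\le e^\ell$, some $0\le i<n$ satisfies $W(E_{i+1})\le e^{\ell/n}W(E_i)$. Remove the piece $E_{i+1}$. By (10), with $W(\emptyset)=0$,
$$W(K')-W(K'\setminus E_{i+1})\ge W(E_i)-\tfrac12\ge\tfrac12W(E_i).$$
The process therefore ends after finitely many steps. It yields pieces $K_1,K_2,\dots$ of radius at most $r=4n\sqrt\ell$, with
$$\sum_iW(K_i)\le2e^{\ell/n}W(K).$$

Each piece satisfies the hypotheses of Lemma 4(c) with $\theta=4/n^3$, and $\theta r^2=64\ell/n$. Summing Lemma 3 over the pieces bounds the expected count by $2Me^{C\ell/n}W(K)$.

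In both cases $1/n=O((\ln d)^{-1/18})$, which proves the bound on levels. ∎

### F. Proof of Theorem 1: Entropy

Let $I=I(X;X+Z)$, let $q$ be the density of $Y=X+Z$, and put $\theta=\gamma+\sqrt\gamma$. For each $x$, the function
$$f_x(z)=\ln\frac{q(x+z)}{\varphi_d(z)}=\ln\mathbb E\,e^{\langle X-x,z\rangle-\|X-x\|^2/2}$$
is convex, with gradient $\mathbb E[X\mid Y=x+z]-x$. Define $D(x)=-\mathbb Ef_x(Z)$ and $V(x)=\mathbb E\|\nabla f_x(Z)\|^2$. Then $D\ge0$, $\mathbb ED(X)=I$ and $\mathbb EV(X)\le2I$.

We use the transportation argument for lower tails of convex functions [26]. Let $\nu$ have relative entropy $u$ with respect to $\mathcal N(0,I_d)$, and let $Z'\sim\nu$ be coupled with $Z$ as above. Convexity gives
$$\mathbb Ef_x(Z)-\mathbb Ef_x(Z')\le\mathbb E\langle\nabla f_x(Z),Z-Z'\rangle\le\sqrt{2V(x)u}.$$
By the Gibbs variational formula,
$$\ln\int\varphi_d(y-x)^{1+\theta}q(y)^{-\theta}dy=\ln\mathbb Ee^{-\theta f_x(Z)}\le\theta D(x)+\tfrac12\theta^2V(x).$$

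Define the *class* of $x$ as $k(x)=\lceil D(x)+\theta V(x)/2\rceil$. Then $\mathbb Ek(X)\le(1+\theta)I+1$. For any $n$ points of class $k$, Hölder's inequality gives
$$W(\{x_1,\dots,x_n\})\le\Big(\sum_i\int\varphi_d(y-x_i)^{1+\theta}q(y)^{-\theta}dy\Big)^{1/(1+\theta)}\le(ne^{\theta k})^{1/(1+\theta)}. \tag{11}$$

Condition on $k(X)=k$. Let $P$ be the conditional probability, given the seed and the class, of the index that $X$ receives. Draw $X_1,\dots,X_n$ independently from this conditional law of $X$. Counting the indices that occur exactly once gives
$$\mathbb EN(\{X_1,\dots,X_n\})\ge n\,\mathbb E(1-P)^{n-1}\ge\frac ne\Pr[P\le1/n].$$

Let $\beta=(1+\gamma)/(1+\theta)<1$. For $s\ge0$, take $n=\lfloor e^s\rfloor$. The bound on levels and (11) give
$$\Pr[-\ln P\ge s]\le Cd^5\exp\big(\beta\theta k-(1-\beta)s\big).$$
Integrating the minimum of this bound and $1$ yields
$$\mathbb E[-\ln P]\le\frac{\beta\theta k+C\ln d}{1-\beta}\le(1+\gamma)(1+\sqrt\gamma)\,k+\frac{C\ln d}{\sqrt\gamma}.$$

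The class is a nonnegative integer, so
$$H(k(X))\le1+\ln(1+\mathbb Ek(X))\le\sqrt\gamma\,\mathbb Ek(X)+C\ln d.$$
Now use $H(A(X)\mid\omega)\le H(k(X))+H(A(X)\mid\omega,k(X))$ and average over the classes. ∎

### G. Proof of Theorem 1: Stability

We may assume $w=w(K)\le1$. Fix $x_0\in K$. By (3), $K$ lies within distance $r=\sqrt{2\pi}\,w$ of $x_0$. Let $\rho_b^+$ and $\rho_b^-$ be the supremum and infimum of $\rho_b$ on $QK$, and let $R^\pm=\sum_b\rho_b^\pm$.

**Step 1: reduction to $\mathbb E[R^+-R^-]$.** Condition on $Q$ and on everything below the root. A root atom $(b,\xi)$ is selected on all of $K$ if $s=\xi/\rho_b^-<M$ and no other root atom $(b',\xi')$ has $\xi'\le s\rho_{b'}^+$. At most one atom has this property. By Mecke's formula, one exists with probability $\int_0^MR^-e^{-sR^+}ds$.

With probability $e^{-MR^+}$, the fallback is used on all of $K$. The probability that neither event occurs is
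$$(R^+-R^-)\int_0^Me^{-sR^+}ds\le(R^+-R^-)\min\{M,1/R_0\},$$
where $R_0=\sum_b\rho_b(Qx_0)$.

Given $Q$, apply Mecke's formula to the sum $R^+-R^-=\sum_b(\rho_b^+-\rho_b^-)$. Inserting the Poisson points that make up $b$ can only increase $R_0$. The expectation of the right side above is therefore at most
$$\mathbb E[R^+-R^-\mid Q]\cdot\mathbb E[\min\{M,1/R_0\}\mid Q].$$
By Lemma 6, the second factor is at most $4+M9^{-d}\le C$.

The fallback is used at $x_0$ with probability at most $9^{-d}$, and its independent grid splits $QK$ with probability at most $dr$. Hence
$$\Pr[N(K)>1]\le C\,\mathbb E[R^+-R^-]+Cw .$$
Lemmas 3 and 4(b) give $\mathbb ER^+\le1+Cw$. It remains to prove $\mathbb ER^-\ge1-\kappa w$.

**Step 2: an erosion inequality.** Let $f$ be a compactly supported, log-concave $C^1$ function, and let $L$ be a compact set containing $0$. We claim that
$$\int\inf_{x\in L}f(y-x)\,dy\ge\int f-\int s_L(\nabla f). \tag{12}$$

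This follows from a classical bound on inner parallel bodies. Let $E$ be a convex polytope with outer facet normals $\nu_i$. The set $E_t=\{y:y-tL\subset E\}$ is obtained by moving facet $i$ inward by $t\,s_L(-\nu_i)$. The $i$-th facet of $E_t$ has a translate inside the $i$-th facet of $E$, so its area is no larger. Integrating over $t\in[0,1]$ gives
$$\operatorname{vol}(E_1)\ge\operatorname{vol}(E)-\int_{\partial E}s_L(-\nu).$$
Approximation from inside extends this to convex bodies. Applying it to the superlevel sets of $f$ and using the coarea formula proves (12).

**Step 3: application to the rates.** For fixed labels $\boldsymbol\xi=(\xi_v)_{v\neq\mathrm{root}}$, the rate of a pair $b$ with location $y$ has the form $\rho_b(x)=f_{\boldsymbol\xi}(y-x)$. The function $f_{\boldsymbol\xi}$ is $C^1$ and compactly supported. It is log-concave because $\ln\varphi$ is concave and each map $\ell\mapsto\ell+G(\ell+u)$ is concave and nondecreasing.

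Change variables from the labels to $U_v=\ln(M\rho_v/\xi_v)$. This change is triangular, and $m_v\,|d\xi_v|=\rho_v\,g(U_v)\,|dU_v|$ at each node. Thus
$$f_{\boldsymbol\xi}(y)\,dy\,d\boldsymbol\xi=\varphi_d(y)\,dy\prod_vg(U_v)\,dU_v.$$
In these variables, the chain rule gives $\nabla\ln f_{\boldsymbol\xi}(y)=-\lambda\circ y$.

Apply Campbell's formula and (12) with $L=Q(K-x_0)$, and then average over $Q$:
$$\mathbb ER^-\ge1-\mathbb E\,s_L(-\lambda\circ Z)=1-\frac{\mathbb E\|\lambda\circ Z\|}{\mathbb E\|Z\|}\,w\ge1-\kappa w .$$
This completes the proof of Theorem 1. ∎

### H. Proof of Theorem 2

Number the messages $n=1,\dots,BT$. Each seed is independent of $\Xi$, of $\mathcal B$ and of all earlier messages. By Lemma 2 and induction, $(\Xi,\mathcal B,\mathbf Y)$ has the same law as in Gau-SGD. The same holds for every fixed dataset if the server completes its search, on indices of conditional probability zero, by any exhaustive sequence of comparisons. This proves the privacy and convergence claims.

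For a law $p$ on the natural numbers, let $z(a)=\sum_{a'<a}p(a')+p(a)/2$. The first $\lceil\log_2(1/p(a))\rceil+1$ binary digits of $z(a)$ identify $a$ within the support of $p$. Since $z$ is monotone, each digit is the answer to one comparison. Two more comparisons confirm the index or trigger the exhaustive search. The expected cost is at most the entropy in bits plus four.

Apply Theorem 1 to the conditional law of the rescaled update $X_n$ given $(Y_{<n},\mathcal B)$, and sum over $n$. The upper bound follows from the chain rule
$$\sum_nI(X_n;Y_n\mid Y_{<n},\mathcal B)=\sum_nI(\Xi;Y_n\mid Y_{<n},\mathcal B)=I(\Xi;\mathbf Y\mid\mathcal B).$$

Conversely, consider any protocol. Let $\Omega$ contain its shared randomness and the server's coins, and let $\Pi$ be its uplink transcript. Then $\mathbf Y$ is a function of $(\Pi,\Omega,\mathcal B)$, and $\Omega$ is independent of $\Xi$ given $\mathcal B$. The expected length of $\Pi$ is therefore at least $H(\Pi\mid\Omega,\mathcal B)/\ln2\ge J$. ∎

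### I. Proofs of Lemma 5 and Theorem 3

**Lemma 5.** In one coordinate, Gau-LRQ separates two points at a small distance $\delta$ with probability $\delta\,\mathbb E[1/q]$. This probability is at least the total variation distance between the two Gaussians. Letting $\delta\to0$ gives $\mathbb E[1/q]\ge1/\sqrt{2\pi}$.

Given the steps, the expected number of cells meeting the ball is $\operatorname{vol}(\text{cell}+\text{ball})/\operatorname{vol}(\text{cell})$. Let $v_k\ge(2/\sqrt k)^k$ be the volume of the unit ball in $\mathbb R^k$. Steiner's formula gives
$$\mathbb EN(K)=\sum_{k=0}^d\binom dkv_kr^k\,\mathbb E[1/q]^k\ge\max_{1\le k\le d}\Big(\frac{2dr}{\sqrt{2\pi}\,k^{3/2}}\Big)^k.$$
If $k=\lfloor(dr/4)^{2/3}\rfloor\ge1$, the base exceeds $e$, which proves the first claim. If $k=0$, the claim is trivial.

For the second claim, each coordinate separates its two possible values with probability at least $cr/\sqrt d$, by the same total variation bound. Each separated coordinate contributes $\ln2$ to the entropy. ∎

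**Theorem 3.** Consider a unit lattice cube with center $z$. Run the recursion with $\psi_j(y)=\psi(y-z_j)$, where $\psi(y)=\sup_{|x|\le1/2}\varphi(y-x)$. By monotonicity, every root atom that is live somewhere in the cube is live in this recursion.

By Campbell's formula and $\int h=1$, the locations of the latter atoms have intensity $M\prod_j\psi(y_j-z_j)$. The expected number of them farther than $(D_0-\frac12)\sqrt d$ from $z$ is at most
$$Me^{-(D_0-1/2)^2d/4}\Big(\int\psi(y)e^{y^2/4}dy\Big)^d\le9^{-d}$$
for a large absolute constant $D_0$.

Rescale so that $\Delta=2D_0\sqrt d$. Assign $x$ to its selected root atom if that atom exists and its location is within $D_0\sqrt d$ of $Qx$. Otherwise assign $x$ to the unit lattice cube containing $Qx$. Property 1 holds by construction, and property 2 follows from Lemma 2.

By Lemma 6 and the estimate above, a given cube is used with probability at most $2\cdot9^{-d}$. By (9), the expected number of cube cells met by a compact set $K$ is at most
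$$2\big(\sqrt{2\pi e}/9\big)^dW(K)\le0.43\,W(K).$$

A set of diameter at most $\Delta/\Gamma$ lies in a ball $K$ of radius $r=2D_0\sqrt d/\Gamma$. By (1), $\ln W(K)\le r\sqrt d+r^2/2\le Cd/\Gamma$. The bound on levels in Theorem 1 now gives property 3.

Finally, the stability bound shows that a ball of radius $r$ is split with probability at most
$$Cr\sqrt d+0.43\,e^{r\sqrt d+r^2/2}.$$
This is at most $1/2$ when $r=c\Delta/d$ and $c$ is small enough, which proves property 4. ∎
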